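# Forking Joint Simulation in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that can be simulated may watch a simulation of their own interaction before they play, and the simulated agents may do the same. If each level runs at most one sub-simulation, this is known to be equivalent to a repeated game, both ex ante and for an agent unsure whether it is real. We ask what happens if a level may run several. In our model, the numbers of sub-simulations are independent and identically distributed with mean $m<1$, and each level has a public lottery. Every agent still faces a repeated game with discount factor $m$. Yet agents who act rationally on their self-locating beliefs can end up below their minmax values.

Under the usual full-dimensionality condition, we characterise the payoffs of such agents as $m\to1$, uniformly over devices. Normalise minmax values to zero. Devices with $\Lambda$ innermost levels on average can approximate exactly those feasible $v$ for which $v+(\Lambda-1)w\ge0$ for some feasible $w\ge0$. The case $\Lambda=1$ is the classical folk theorem. Ex ante equilibria behave differently. In the Prisoner's Dilemma, we compute the highest probability of cooperation among those in which both players take the same real action. It follows that both equivalences with repeated games hold for all games only if the device never forks.

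## 1 Introduction

An AI agent can be run in a simulation that it cannot tell from reality. This gives a practical meaning to questions about self-locating belief, and it offers a way to establish cooperation. Kovařík, Oesterheld and Conitzer (2024) propose *recursive joint simulation* (RJS). With probability $p$, the players first watch a simulation of their whole situation, including its own sub-simulations, and then they act. Only the real actions generate payoffs. RJS turns out to be a repeated game with discount factor $p$, whose first round is the innermost simulation. This holds from the *outside*, for a player choosing a policy in advance, and from the *inside*, for an agent wondering how far it is from reality.

Simulation has one freedom that repetition lacks. A round of a repeated game has only one past, but someone with a simulator can run it twice. In this paper, we ask: **is joint simulation still a repeated game when it can fork, and what can it sustain?**

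For a concrete scenario, consider the following Prisoner's Dilemma.

| | C | D |
|---|---|---|
| **C** | $1,\ 1$ | $-1,\ 2$ |
| **D** | $2,\ -1$ | $0,\ 0$ |

Suppose each level runs no sub-simulation with probability $2/3$, and two independent ones with probability $1/3$ (Figure 1). On average there are two simulations in total, as in RJS with $p=2/3$. Whatever an agent sees, it assigns probability $\frac13(\frac23)^d$ to being $d$ levels below reality, again as in RJS. One might expect the two devices to be interchangeable.

```
run(policies, xi):
    k      = sample(xi)
    below  = [run(policies, xi) for j in 1..k]
    view   = (below, uniform(0,1))
    action = [sample(policy(view)) for policy in policies]
    return (view, action)
```
*Figure 1: The forking device. Payoffs come from the action of the outermost call.*

Now consider this convention. At a level with no sub-simulations, play (C, D). At any other level, play (C, C). If the convention was broken anywhere below, play (D, D) instead.

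Every agent strictly prefers to comply. At an innermost level, Player 1 expects $\frac13(-1)+\frac23(1)=\frac13$ from complying and $0$ from defecting, while Player 2 has no temptation. Where (C, C) is prescribed, complying yields $1$ and defecting yields $\frac23$. Nevertheless, Player 1's expected payoff is $\frac23(-1)+\frac13(1)=-\frac13$, although always defecting would guarantee her $0$. No equilibrium of a repeated game does this.

The reason is that a run with many branches contains many agents, and one real reward compensates all of them for complying. We determine how far this effect goes.

### Outline

Sections 2 and 3 cover related work and background, and Section 4 defines the game. Section 5 contains our main results: a folk theorem for the inside perspective (Theorem 1), and its explicit form in terms of the number of innermost levels (Theorem 2). Section 6 treats the outside perspective and gives a converse to the RJS equivalence. We address two objections in Section 7 and conclude in Section 8. Complete proofs are in the Appendix.

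## 2 Related work

The closest work is that of Kovařík et al. (2024). Their most general device lets the simulation probability depend on depth, and it corresponds to a repeated game with an arbitrary sequence of round weights. Their simulations always form a chain.

Trees of simulations do arise for program equilibria (Tennenholtz 2004; Oesterheld 2019), when a program simulates several opponents. Cooper, Oesterheld and Conitzer (2025) note that this threatens termination. They coordinate the simulations' randomness so that the programs reconstruct one repeated-game history, and with shared randomness they prove a folk theorem with the usual minmax bound. We keep the branches independent and study the incentives that result. Chen, Ghersengorin and Petersen (2024) use multiple indistinguishable tests to discipline a single agent, without recursion.

Our inside solution concept is the multiselves equilibrium of Piccione and Rubinstein (1997) and Aumann, Hart and Perry (1997), imposed also off the path of play. Such equilibria can be arbitrarily bad ex ante in general games of imperfect recall (see Tewolde et al. 2024). Our contribution is to identify which payoffs they produce under joint simulation.

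We borrow two tools. Lemma 1 is the size-biased decomposition of a branching process (Lyons, Pemantle and Peres 1995; cf. Aldous 1991). Our equilibria use player-specific punishments in the manner of Abreu (1988). The tendency of self-locating beliefs to favour populous worlds is discussed by Bostrom (2002).

## 3 Background

### 3.1 Normal-Form Games

Fix an $n$-player game $G$ with a finite set $A$ of action profiles and utilities $u:A\to\mathbb R^n$. For a profile $\alpha$ of independent mixed actions, let $b_i(\alpha)=\max_{a_i}u_i(a_i,\alpha_{-i})$. We shift utilities so that each **minmax value** $\min_\alpha b_i(\alpha)$ is $0$. The **feasible** payoffs are $V=\operatorname{conv}u(A)$, and the **individually rational** ones are $V^*=\{v\in V:v\ge0\}$. We call $G$ **full-dimensional** if $V^*$ has nonempty interior in $\mathbb R^n$.

A **Prisoner's Dilemma** pays $1$ for mutual cooperation, $0$ for mutual defection, $1+g$ to a lone defector and $-\ell$ to a lone cooperator, where $g,\ell>0$.

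### 3.2 Repeated Games

In our repeated games, realised actions are observed, and a public uniform lottery precedes each round. Round $t\ge0$ has weight $\gamma_t\ge0$, where $\sum_t\gamma_t=1$. The **outcome** of a strategy profile is the distribution $\sum_t\gamma_t\operatorname{Law}(a^t)$ on $A$.

Discount factor $\delta$ means $\gamma_t=(1-\delta)\delta^t$. We write $\mathrm{SPE}(\delta)$ for the corresponding set of subgame-perfect payoffs. It is a convex subset of $V^*$, so it contains the mean of every random vector taking values in it.

**Proposition 1** (Folk theorem; Fudenberg and Maskin 1986). *If $G$ is full-dimensional, each interior point of $V^*$ lies in $\mathrm{SPE}(\delta)$ for all $\delta$ sufficiently close to $1$.*

We also use the equivalence of Kovařík et al. (2024, Theorem 1 and Appendix B). A chain device that runs exactly $t$ simulations with probability $\gamma_t$ has the same strategies and expected payoffs as the repeated game with weights $\gamma_t$. Indeed, given $t$ simulations, the real profile is distributed as $a^t$. This remains true with public lotteries.

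## 4 Forking Joint Simulation Games

A **device** is a distribution $\xi=(\xi_0,\xi_1,\dots)$ with mean $m\in(0,1)$ and generating function $f(s)=\sum_k\xi_ks^k$. It **forks** if $\xi_k>0$ for some $k\ge2$. The non-forking devices are those of RJS, with $p=m$.

A **level** draws $k\sim\xi$ and runs $k$ independent levels, its children, obtaining their transcripts $z_1,\dots,z_k$. It also draws a uniform lottery $\omega\in[0,1]$. The players observe the **view** $y=(z_1,\dots,z_k;\omega)$ and choose a profile $a$. The level's **transcript** is $(y,a)$. A strategy $\pi_i$ is a measurable map from views to mixed actions, sampled afresh at each level. Payoffs are $u(a)$ for the profile $a$ at the top, or **real**, level.

The levels of a run form an ordered tree $T$, which is almost surely finite since its expected size is $1/(1-m)$. A **shape** is a tree $\tau$ with $\Pr(T=\tau)>0$, and we consider only views whose trees are shapes. Let $N=N(T)$ be the number of leaves, that is, of innermost levels. We put

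$$\Lambda:=\mathbf E N=\frac{\xi_0}{1-m}.$$

Thus $\Lambda\ge1$, with equality exactly when $\xi$ does not fork.

To describe beliefs, let $Z_x$ be the transcript of a level $x$. Its **context** $\kappa_x$ has one entry for each ancestor, listed upwards from the parent. An entry records the ancestor's number of children, which child leads to $x$, the transcripts of the other children (the **side transcripts**), and the ancestor's lottery. It does not record the ancestor's action.

Given $\pi$, define a random context $\kappa$ as follows. Its length $L$ satisfies $\Pr(L=d)=(1-m)m^d$, and its entries are independent. Each entry has $k$ children with probability $k\xi_k/m$, a uniformly chosen distinguished child, $k-1$ independent runs of $\pi$ as side transcripts, and a uniform lottery.

**Lemma 1** (Beliefs). *Let $Z$ be the transcript of a run of $\pi$, independent of $\kappa$. For every bounded measurable $F$,*

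$$\mathbf E\sum_{x\in T}F(Z_x,\kappa_x)=\frac1{1-m}\,\mathbf E F(Z,\kappa).$$

We use the standard beliefs that weight each pair of a run and a level in it by the probability of the run (generalised thirding). By Lemma 1, an agent then believes its context is distributed as $\kappa$, whatever its view. We use this belief off the path of play too, where it is the limit of the beliefs under vanishing uniform trembles.

Let $W(y,a)\in\mathbb R^n$ be the expected real payoff when the current transcript is $(y,a)$, the context is $\kappa$, and all ancestors follow $\pi$.

**Definition.** A profile $\pi$ is an **inside equilibrium** if, at every view $y$, the mixed profile $\pi(y)$ is a Nash equilibrium of the one-shot game with payoffs $W(y,\cdot)$. It is an **outside equilibrium** if no player can raise her expected real payoff by changing her strategy. We write $\mathrm{In}(\xi)$ and $\mathrm{Out}(\xi)$ for the respective sets of ex ante expected real payoffs.

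## 5 The Inside Perspective: A Folk Theorem Beyond the Minmax

A **plan** is a map $\varphi$ from shapes to $V$, specifying the expected real payoff given $T$. Let $\#_\tau$ count the levels of $T$ whose subtree is $\tau$. The plan's **inside averages** are

$$\bar\varphi(\tau)=\frac{\mathbf E[\#_\tau\,\varphi(T)]}{\mathbf E[\#_\tau]}.$$

Individual rationality constrains these averages, rather than the mean of the plan. Define

$$S(\xi)=\{\mathbf E\varphi(T):\ \varphi\text{ is a plan with }\bar\varphi(\tau)\ge0\text{ for every shape }\tau\}.$$

**Theorem 1** (Folk theorem for forking simulation). *We always have $\mathrm{In}(\xi)\subseteq S(\xi)$. If $G$ is full-dimensional, then for every $\varepsilon>0$ there is $m_0<1$ such that, for every device with $m\ge m_0$, each point of $S(\xi)$ is within $\varepsilon$ of $\mathrm{In}(\xi)$.*

*Proof.* The inclusion follows from Lemma 2 below. For the converse, fix $v^\circ\in\operatorname{int}V^*$ and $\theta\in(0,1)$ with $\theta\operatorname{diam}V\le\varepsilon$. Suppose $\varphi$ has nonnegative inside averages. Then those of $(1-\theta)\varphi+\theta v^\circ$ lie in $(1-\theta)V^*+\theta v^\circ$, a compact subset of $\operatorname{int}V^*$. Apply Lemma 3. ∎

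**Lemma 2** (Every agent faces a repeated game). *In an inside equilibrium, $\overline W(y):=\mathbf E_{a\sim\pi(y)}W(y,a)$ lies in $\mathrm{SPE}(m)$ for every view $y$. So do all inside averages of the equilibrium's plan.*

*Proof sketch.* The ancestors act as future rounds, and the side transcripts act as public lotteries.

**Lemma 3** (Implementation). *For every nonempty compact $K\subset\operatorname{int}V^*$ there is $m_0<1$, depending only on $G$ and $K$, with the following property. If $m\ge m_0$, every plan whose inside averages lie in $K$ is the plan of an inside equilibrium.*

*Proof sketch.* A deviation starts a subgame-perfect punishment that runs up through the ancestors. Side branches are expected to contain no deviations, so they do not interfere with it.

The set $S(\xi)$ involves infinitely many constraints. Its reach is nevertheless governed by the single number $\Lambda$. For $\lambda\ge1$, let

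$$V_\lambda=\{v\in V:\ v+(\lambda-1)w\ge0\text{ for some }w\in V^*\}.$$

**Theorem 2** (The role of the innermost levels).

1. *For every game and device, $\mathrm{In}(\xi)\subseteq\{\Lambda w'-(\Lambda-1)w:\ w,w'\in\mathrm{SPE}(m)\}$. In particular, $\mathrm{In}(\xi)\subseteq V_\Lambda$.*
2. *If $G$ is full-dimensional and $\lambda\ge1$, the union of $\mathrm{In}(\xi)$ over devices with $\Lambda=\lambda$ has closure exactly $V_\lambda$.*
3. *If $G$ is full-dimensional, there is a constant $C_G$ such that, for every device, every feasible payoff is within $C_G/\Lambda$ of $\mathrm{In}(\xi)$.*

*Proof sketch.* Weighting runs by $N$ gives the expectation of an agent at a leaf. Weighting them by $N-1$ gives an average of the expectations of agents at forks. Both are repeated-game payoffs, and (1) follows from the identity $1=N-(N-1)$. For (2) and (3), we place the rewards in runs with many leaves, which are rare but contain many agents.

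For $\lambda=1$ we recover $V^*$. Modest values of $\lambda$ can remove the minmax constraint altogether. In the game from the introduction, $(\frac32,0)$ and $(0,\frac32)$ lie in $V^*$, so $V_\lambda=V$ as soon as $\lambda\ge\frac53$.

For a particular device, we can also compute how badly a player can fare.

**Proposition 2** (The worst payoff). *Fix a player $i$, and let $u^-=-\min_{v\in V}v_i$ and $u^+=\max_{v\in V^*}v_i$. Every $v\in S(\xi)$ satisfies*

$$v_i\ \ge\ -\inf_{k=1,2,\dots}\frac{u^-\,\mathbf E(k-N)^++u^+\,\mathbf E(N-k)^+}{k}.$$

*The bound is attained in $S(\xi)$ if $u^-,u^+>0$ and some feasible vector that is worst for $i$ is nonnegative for all other players. These conditions hold in every Prisoner's Dilemma.*

## 6 The Outside Perspective: Why the Equivalence Needs a Chain

A player who changes her whole policy deviates in all branches at once, but she can be punished only once. If each sub-simulation reveals a deviation with probability $c$, at least one does so with probability

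$$\psi(c)=1-f(1-c).$$

This function is concave, with $\psi(0)=0$, $\psi'(0)=m$ and $\psi(1)=1-\xi_0$. It is strictly concave if the device forks.

**Theorem 3** (Cooperation in the Prisoner's Dilemma). *Let $\delta^*=g/(1+g)$.*

1. *Among outside equilibria whose real profile is almost surely (C, C) or (D, D), the highest probability of (C, C) is*
$$c^*=\max\{c\in[0,1]:\psi(c)\ge\delta^*c\}.$$
*In particular, certain cooperation is possible if and only if $1-\xi_0\ge\delta^*$.*
2. *An inside equilibrium with certain cooperation exists if and only if $m\ge\delta^*$.*

The single discount factor of RJS thus splits in two. From the inside it is the expected number of sub-simulations, and from the outside it is the probability of running any. In the introductory example, $c^*=\frac12$, although a chain with the same expected cost sustains certain cooperation.

For general games, the outside payoffs can be compared with those of chains. Let $H$ be the height of $T$.

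**Proposition 3** (Comparison with chains).

1. *$\mathrm{SPE}(1-\xi_0)\subseteq\mathrm{Out}(\xi)\subseteq V^*$.*
2. *Suppose an outside equilibrium prescribes pure profiles at almost every view it reaches. Then its payoff is a Nash payoff of a chain device with depth-dependent probabilities and at most $(2n+1)\,\mathbf E[H+1]$ levels in expectation.*

The two perspectives can diverge even when forks are rare. Take $\xi_0=\eta+\eta^2$ and $\xi_2=\eta$, with the remaining mass on $\xi_1$. Then $\Lambda=1+1/\eta$. For full-dimensional $G$, as $\eta\to0$, the set $\mathrm{Out}(\xi)$ converges to $V^*$ while $\mathrm{In}(\xi)$ converges to all of $V$.

Finally, we obtain a converse to the RJS equivalence.

**Corollary 1.** *The following are equivalent for a device $\xi$.*

- *(a) It does not fork.*
- *(b) In every game, every inside equilibrium payoff is individually rational.*
- *(c) There are weights $(\gamma_t)$ such that, in every game, the distributions of the real profile in outside equilibria are exactly the Nash outcomes of the repeated game with these weights.*

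*Prisoner's Dilemmas suffice to refute (b) and (c) for every forking device.*

## 7 Two Objections to the Inside Equilibria

### 7.1 Do they depend on absentmindedness?

One might suspect that an agent complies only because it ignores copies with the same view, who would deviate along with it. But the lotteries are continuous, so almost surely no view occurs twice in a run. Likewise, any fixed view almost surely occurs nowhere in $\kappa$. Changing one's action at every occurrence of that view therefore has the same value as changing it once.

### 7.2 Would a little coordination between copies destroy them?

By Proposition 3, a player below her minmax can gain by rewriting her policy. Small changes do not suffice, however, even if all her copies make them together.

**Proposition 4** (Local optimality). *For each equilibrium constructed in Lemma 3 there is $q>0$ with the following property. Suppose a player departs from the prescribed action with probability at most $q$ at each view showing no deviation, and behaves arbitrarily elsewhere. Then her ex ante payoff does not increase.*

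## 8 Conclusion

Forking leaves each agent in a repeated game, but it breaks the link between the agents' expectations and the payoff of the player they represent. The expected number of innermost levels determines how large the discrepancy can be. A designer who adds parallel simulations should therefore check incentives from both perspectives.

Two questions remain open. We have not characterised $\mathrm{Out}(\xi)$ for general games. Nor have we treated devices that decide whether to run another branch after seeing the result of the first.

## Appendix: Proofs

### Lemma 1

We show by induction that the levels at depth $d$ contribute $m^d\,\mathbf E[F(Z,\kappa)\mid L=d]$. This is clear for $d=0$.

A level at depth $d+1$ lies at depth $d$ within the $j$-th of the $k$ children of the top level. Its context is its context within that child, followed by the entry for the top level. Given $k$, the children's transcripts are independent runs and are independent of the top lottery. Apply the induction hypothesis within the $j$-th child. The pair $(k,j)$ has weight $\xi_k=m\cdot\frac{k\xi_k}{m}\cdot\frac1k$, which is $m$ times its probability in an entry of $\kappa$. This completes the induction, and summing over $d$ proves the lemma. ∎

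Let $\tau\oplus\kappa$ be the tree obtained by placing $\tau$ in the context $\kappa$. Lemma 1 gives

$$\mathbf E\#_\tau=\frac{\Pr(T=\tau)}{1-m},\qquad \bar\varphi(\tau)=\mathbf E\,\varphi(\tau\oplus\kappa).\tag{A}$$

### Lemma 2

Fix a view $y^0$ and define a profile in the repeated game with discount factor $m$. The lottery before each round $t\ge1$ generates an independent entry distributed as in $\kappa$. Let $y^t$ be the view obtained by inserting $(y^{t-1},a^{t-1})$ as the distinguished child of this entry. In round $t$, play $\pi(y^t)$.

Since $L$ is geometric, the continuation payoff from playing $a$ in round $t$ and then following the profile is $W(y^t,a)$. Thus no one-shot deviation is profitable after any history. By the one-shot deviation principle, the profile is subgame-perfect. Its payoff is $\overline W(y^0)$.

Given a level's transcript and context, the ancestors' actions are generated by $\pi$. Lemma 1 therefore yields

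$$\mathbf E[\#_\tau\,\varphi(T)]=\frac{\mathbf E[\mathbf 1_{T=\tau}\,W(Z)]}{1-m}.$$

By (A), $\bar\varphi(\tau)$ is the conditional mean of $\overline W$ at the top view, given $T=\tau$. It lies in $\mathrm{SPE}(m)$ by convexity. ∎

### Lemma 3

Let $M=\max_{i,a}|u_i(a)|$. Since $K$ is compact and interior, there are $\eta>0$ and $v^1,\dots,v^n\in\operatorname{int}V^*$ with $v^i_i\le\min_{v\in K}v_i-2\eta$. Choose $m_0$ so that $4M(1-m_0)\le\eta$ and, for all $m\ge m_0$, each $v^i$ is the payoff of a subgame-perfect profile $\sigma^i$. Proposition 1 permits this.

For each shape $\tau$, choose pure profiles $a^*(\tau,\omega)$ with $\int_0^1u(a^*(\tau,\omega))\,d\omega=\varphi(\tau)$. A transcript is *clean* if $a^*$ was played at each of its levels. A view is clean if all its child transcripts are. We define $\pi$ recursively, and attach to each unclean transcript a *record* $(i,h)$, consisting of a player and a repeated-game history.

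- At a clean view, play $a^*$. If another profile is played, the record is $(i,\varnothing)$, where $i$ is the lowest-numbered deviator.
- At an unclean view, take the record $(i,h)$ of the first unclean child and play $\sigma^i(h,\omega)$. If $a$ is played, the new record is $(i,h')$, where $h'$ extends $h$ by $(\omega,a)$.

Runs of $\pi$ are clean, so the side transcripts in $\kappa$ are clean. Hence the ancestors of a transcript with record $(i,h)$ continue $\sigma^i$ from $h$. At an unclean view, $W(y,\cdot)$ is therefore the continuation payoff of $\sigma^i$ as a function of the current profile. The equilibrium condition there follows from subgame perfection.

At a clean view of shape $\tau$, (A) gives

$$W_i(y,a^*)=\bar\varphi_i(\tau)+(1-m)\big(u_i(a^*)-\varphi_i(\tau)\big)\ge v^i_i+2\eta-2M(1-m).$$

A deviation by $i$ yields at most

$$(1-m)M+mv^i_i\ \le\ v^i_i+2M(1-m)\ \le\ W_i(y,a^*)-\eta.\tag{B}$$

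So $\pi$ is an inside equilibrium, and its plan is $\varphi$. ∎

### Two facts about plans

**Lemma 4.** *Let $\varphi$ be a plan, $k\ge0$ an integer, and $Y(\tau)=(N(\tau)-k)^+$. If $\mathbf EY(T)>0$, then $\mathbf E[Y(T)\varphi(T)]/\mathbf EY(T)$ is a countable convex combination of the inside averages of $\varphi$.*

*Proof.* Let $e(\tau)=Y(\tau)-\sum_jY(\tau_j)$, where the $\tau_j$ are the subtrees of the children of the top level. Then $e\ge0$, because $Y\ge0$ and $(s+t-k)^+\ge(s-k)^++(t-k)^+$ for $s,t\ge0$. Summing over levels telescopes to $Y(T)=\sum_\tau e(\tau)\#_\tau$. The required weights are $e(\tau)\mathbf E\#_\tau/\mathbf EY(T)$. ∎

**Lemma 5.** *Let $v,w\in V$, let $r:\{1,2,\dots\}\to[0,1]$ be nondecreasing, and put $r_{\rm out}=\mathbf E\,r(N)$ and $r_{\rm in}=\mathbf E[Nr(N)]/\Lambda$. The plan $\varphi=(1-r(N))v+r(N)w$ has mean $(1-r_{\rm out})v+r_{\rm out}w$. Its inside averages lie on the segment from $(1-r_{\rm in})v+r_{\rm in}w$ to $w$.*

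*Proof.* The mean is immediate. Let $J$ count the leaves in the side transcripts of $\kappa$. By (A), the coefficient of $w$ in $\bar\varphi(\tau)$ is $\mathbf E\,r(N(\tau)+J)$. This is smallest when $\tau$ is a single leaf. In that case $\#_\tau=N$, so the coefficient is $r_{\rm in}$. ∎

### Theorem 2

**(1)** Let $\varphi$ be the plan of an inside equilibrium. By Lemmas 2 and 4, there are $w',w\in\mathrm{SPE}(m)$ with

$$\mathbf E[N\varphi]=\Lambda w',\qquad \mathbf E[(N-1)\varphi]=(\Lambda-1)w.$$

If $\Lambda=1$, any $w\in\mathrm{SPE}(m)$ will do. Subtracting gives $\mathbf E\varphi=\Lambda w'-(\Lambda-1)w$, and so $\mathbf E\varphi+(\Lambda-1)w\ge0$.

**(2)** The set $V_\lambda$ is compact, so (1) gives one inclusion. For the other, take $v\in V_\lambda$ and a corresponding $w\in V^*$. For $k\ge2$ and $m$ near $1$, define

$$\xi_0=\lambda(1-m),\qquad \xi_k=\frac{(\lambda-1)(1-m)}{k-1},\qquad \xi_1=1-\xi_0-\xi_k.$$

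This device has mean $m$ and $\Lambda=\lambda$. Apply Lemma 5 with $r(N)=\mathbf 1_{N\ge2}$. Then

$$r_{\rm out}=\frac{\xi_k}{\xi_0+\xi_k}\le\frac1{k-1},\qquad r_{\rm in}=1-\frac{\Pr(N=1)}\lambda\ge1-\frac1\lambda.$$

The inside averages lie between $(v+(\lambda-1)w)/\lambda$ and $w$, so they are nonnegative. Thus $S(\xi)$ contains a point within $\operatorname{diam}V/(k-1)$ of $v$. Let $k\to\infty$ and $m\to1$, and apply Theorem 1.

**(3)** Fix $w\in\operatorname{int}V^*$ and $\rho\in(0,1)$ such that $K=w+\rho(V-w)\subset\operatorname{int}V^*$. Since $m\ge1-1/\Lambda$, there is $\Lambda_0>1$, depending only on $G$, such that $\Lambda\ge\Lambda_0$ implies both $m\ge m_0(K)$ and

$$c:=\frac1{\rho(\Lambda-1)}<1.$$

Assume $\Lambda\ge\Lambda_0$. Let $\Gamma(s)=\mathbf Es^N$, choose $s\in(0,1)$ with $\Gamma(s)=1-c$, and set $r(N)=1-s^N$. Then $r_{\rm out}=c$.

Conditioning on the top level gives the identity $\Gamma(s)=\xi_0s+f(\Gamma(s))-\xi_0$. Differentiating it, we obtain

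$$1-r_{\rm in}=\frac{s\Gamma'(s)}\Lambda\le\frac{1-m}{1-f'(1-c)}.$$

Moreover,

$$m-f'(1-c)=\sum_{k\ge2}k\xi_k\big(1-(1-c)^{k-1}\big)\ge c\sum_{k\ge2}(k-1)\xi_k=c(\Lambda-1)(1-m).$$

Hence $1-r_{\rm in}\le1/(1+c(\Lambda-1))\le\rho$. For any $v\in V$, the plan in Lemma 5 therefore has all its inside averages in $K$. By Lemma 3, $(1-c)v+cw\in\mathrm{In}(\xi)$, and this point is within $c\operatorname{diam}V$ of $v$.

For $\Lambda<\Lambda_0$, it suffices to take $C_G\ge\Lambda_0\operatorname{diam}V$. Indeed, $\mathrm{In}(\xi)$ is nonempty, because playing a fixed Nash equilibrium of $G$ at every view is an inside equilibrium. ∎

### Proposition 2

Let $\varphi$ have inside averages in $V^*$. By Lemma 4,

$$\mathbf E[N\varphi_i]\ge0,\qquad \mathbf E[(N-k)^+\varphi_i]\le u^+\mathbf E(N-k)^+.$$

Also $\varphi_i\ge-u^-$. Multiply the identity $k=N+(k-N)^+-(N-k)^+$ by $\varphi_i$ and take expectations. This gives

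$$k\,\mathbf E\varphi_i\ge-u^-\mathbf E(k-N)^+-u^+\mathbf E(N-k)^+.$$

For attainment, let $v$ be the assumed worst vector, and take $w\in V^*$ with $w_i=u^+$. Put $t=u^-/(u^-+u^+)\in(0,1)$. Let $k\ge1$ be least with $\mathbf E[N\mathbf 1_{N>k}]\le t\Lambda$. Set $r=0$ below $k$ and $r=1$ above $k$, and choose $r(k)\in[0,1]$ so that $r_{\rm in}=t$.

The vector $(1-t)v+tw$ is nonnegative and has $i$-th coordinate zero. So the plan in Lemma 5 has nonnegative inside averages and satisfies $\mathbf E[N\varphi_i]=0$. It also has $\varphi_i=-u^-$ when $N<k$ and $\varphi_i=u^+$ when $N>k$. The last displayed inequality is then an equality. ∎

### Theorem 3

By concavity, $\psi(c)\ge\delta^*c$ holds exactly on $[0,c^*]$.

**(1), upper bound.** Take such an equilibrium, with probability $c$ of real cooperation. Each level's transcript is distributed as a run. Hence almost surely every level plays (C, C) or (D, D). Since the players randomise independently, the prescribed profile is pure at almost every view reached.

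Let $e\ge c$ be the probability that (C, C) occurs somewhere in a run. It occurs strictly below the top with probability $\psi(e)$. So it occurs at the top and nowhere else with probability $e-\psi(e)$.

Let Player 1 always defect, and keep the same tree and lotteries. On the event just described, the top view is unchanged and she receives $1+g$. Otherwise she receives at least $0$. Therefore

$$(1+g)(e-\psi(e))\le c\le e.$$

This implies $\psi(e)\ge\delta^*e$, so $c\le e\le c^*$.

**(1), construction.** Call a level *active* if its subtree contains a leaf with lottery below $q$. Choose $q\in[0,1]$ so that the probability $1-\mathbf E(1-q)^N$ of being active equals $c^*$. Call a transcript *spoiled* if it contains an active level whose profile was not (C, C). Both players cooperate exactly when the current level is active and no child is spoiled. This yields (C, C) with probability $c^*$, and (D, D) otherwise.

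Under an arbitrary unilateral deviation, let $s$ be the probability that a run is spoiled. Spoiled runs are active, so $s\le c^*$. The deviator receives $1$ if the run is active and unspoiled, which has probability $c^*-s$. She receives at most $1+g$ if the run is spoiled but no child is, which has probability $s-\psi(s)$. In all other cases her opponent defects, and she receives at most $0$. Her payoff is thus at most

$$c^*+gs-(1+g)\psi(s)\le c^*.$$

**(2)** Under certain cooperation, Lemma 1 shows that complying has value $1$ at almost every view reached. By Lemma 2, $\overline W\ge0$ at the parent's view, so defecting has value at least $(1-m)(1+g)$. This forces $m\ge\delta^*$.

Conversely, let the players cooperate exactly when the view shows no defection. A first defection then has value $(1-m)(1+g)$, which is at most $1$ if $m\ge\delta^*$. Once a defection is visible, all ancestors defect regardless, so defecting is optimal. ∎

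### Proposition 3

**(1)** Best-responding in $G$ to $\pi_{-i}(y)$ at every view guarantees at least $0$. Hence $\mathrm{Out}(\xi)\subseteq V^*$.

For the other inclusion, let $\sigma$ be an equilibrium at discount factor $1-\xi_0$. At each view, follow first children down to a leaf, read this path upwards as a repeated-game history, and play according to $\sigma$. The path from the real level has $t$ edges with probability $\xi_0(1-\xi_0)^t$, so the payoffs are those of $\sigma$.

Fix a unilateral deviation. Given $t$, the lists of other children's transcripts at the $t$ upper levels of the path are independent and identically distributed. Their law does not depend on $t$, and they are independent of the lotteries on the path. The opponents ignore these lists when acting on the path. The deviator could thus obtain the same payoff in the repeated game by sampling the lists privately, so she does not gain.

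**(2)** Let $a$ be the real profile. Suppose player $i$ best-responds in $G$ at all views of height at least $h$, and otherwise follows the equilibrium. If $H<h$, nothing changes. If $H=h$, the top view is unchanged and she receives $b_i(a)$. If $H>h$, she expects at least $0$. Consequently,

$$\mathbf E\big[(b_i(a)-u_i(a))\mathbf 1_{H=h}\big]\le\mathbf E\big[u_i(a)\mathbf 1_{H>h}\big].\tag{C}$$

By Carathéodory's theorem, $\mathbf E[(u(a),b(a))\mid H=h]\in\mathbb R^{2n}$ is a convex combination of $2n+1$ vectors $(u(a^t),b(a^t))$. Index these pure profiles by the block of rounds

$$B_h=\{(2n+1)h,\dots,(2n+1)h+2n\}.$$

Let $\gamma_t$ be $\Pr(H=h)$ times the coefficient of $a^t$. In the repeated game with these weights, prescribe $a^t$ in round $t$, and minmax the first deviator forever. The payoff equals the original one.

By (C), the prescribed payoff after a round $t\in B_h$ satisfies

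$$\sum_{s>t}\gamma_su_i(a^s)\ge\sum_{s\in B_h,\,s>t}\gamma_su_i(a^s)+\sum_{s\in B_h}\gamma_s\big(b_i(a^s)-u_i(a^s)\big)\ge\gamma_t\big(b_i(a^t)-u_i(a^t)\big).$$

The last step uses $b_i\ge u_i$ and $b_i\ge0$. So no deviation is profitable.

The chain that continues at depth $t$ with probability $\sum_{s>t}\gamma_s/\sum_{s\ge t}\gamma_s$ realises these weights. Its expected number of levels is $\sum_t\gamma_t(t+1)\le(2n+1)\mathbf E[H+1]$. ∎

### Corollary 1

Statement (a) implies (b) by Theorem 2(1), and (c) by the RJS equivalence. Suppose now that $\xi$ forks.

**(b) fails.** With $r(N)=\mathbf 1_{N\ge2}$, we have $0<r_{\rm out}<r_{\rm in}<1$, because $1-r_{\rm in}=(1-r_{\rm out})/\Lambda$. Choose a Prisoner's Dilemma with $\delta^*\le m$ and

$$r_{\rm out}<\frac{\ell}{1+\ell}<r_{\rm in}.$$

Prescribe (C, D) at views with one leaf, (C, C) at other views, and (D, D) after any visible deviation.

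At a one-leaf view without deviations, Player 1 obtains $r_{\rm in}-\ell(1-r_{\rm in})>0$ by complying and $0$ by deviating. Player 2 obtains at least $1$ by complying and $1-m$ by deviating. The other views are handled as in Theorem 3(2). This inside equilibrium gives Player 1 the payoff $r_{\rm out}-\ell(1-r_{\rm out})<0$.

**(c) fails.** The ratio $\psi(c)/c$ decreases continuously and strictly from $m$ to $1-\xi_0$. Hence $c^*$ is a continuous, nonconstant function of $g\in(0,\infty)$. We show that no weights $(\gamma_t)$ produce such a function.

Call $I\subseteq\{t:\gamma_t>0\}$ *self-enforcing* if

$$g\gamma_t\le\sum_{s\in I,\,s>t}\gamma_s\qquad\text{for all }t\in I.$$

Unions of self-enforcing sets are self-enforcing, so there is a largest one, $I(g)$. Cooperating exactly in these rounds, with permanent defection after a deviation, is a Nash equilibrium.

Conversely, take a Nash equilibrium with outcome supported on (C, C) and (D, D). Let $I$ consist of the positive-weight rounds in which (C, C) has positive probability. When (C, C) is prescribed in round $t\in I$, defecting from then on gains $g\gamma_t$ immediately and loses at most $\sum_{s\in I,s>t}\gamma_s$ later. So $I$ is self-enforcing.

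The highest weight on cooperation is therefore $\sum_{t\in I(g)}\gamma_t$. The set $I(g)$ shrinks as $g$ grows. If this sum is nonconstant, some round $t$ leaves $I(g)$ at a threshold in $(0,\infty)$, where the sum jumps by at least $\gamma_t>0$. It cannot equal $c^*$ for all $g$. ∎

### Proposition 4

Let $\tilde\pi$ be the profile after such a deviation by player $i$. Call a level a *first offence* if its view is clean but its transcript is not. Let $X$ count the first offences in a run. Let $\Delta$ be $i$'s real payoff minus $u_i(a^*(T,\omega))$, where $\omega$ is the top lottery. Her gain from the deviation is $\mathbf E\Delta$. Since $\Delta=0$ when $X=0$,

$$\mathbf E\Delta=\mathbf E\sum_{x\text{ a first offence}}\frac{\Delta}{X}.$$

Fix a transcript $z$ whose top level is a first offence. Let $F(z,\kappa)$ be the expectation of $\Delta/X$ when $z$ is placed in $\kappa$ and the ancestors follow $\tilde\pi$. Then $|F|\le2M$. By Lemma 1, it suffices to show that $\mathbf EF(z,\kappa)\le0$ when the side transcripts are drawn from $\tilde\pi$.

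First draw them from $\pi$ instead. They are then clean, so $X=1$, and the opponents follow $\sigma^i$ at the ancestors. The side transcripts serve only as private randomness for $i$. Since $\sigma^i$ is an equilibrium, her expected real payoff is at most $(1-m)M+mv^i_i$. By (B), $\mathbf EF(z,\kappa)\le-\eta$.

Let $R$ be the number of levels in the side transcripts. It is almost surely finite, and its law does not depend on the strategies. Couple the two contexts using the same trees and lotteries. They differ only if a side level is a first offence, which has probability at most $\mathbf E\min(1,qR)$. Under $\tilde\pi$, we therefore have

$$\mathbf EF(z,\kappa)\le-\eta+4M\,\mathbf E\min(1,qR).$$

The right-hand side depends on neither $z$ nor the deviation, and it is negative for small $q$. ∎
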